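\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\ft}{\mathfrak t}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\Id}{{\rm Id}}
\newcommand{\SO}{{\rm SO}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\codim}{codim}

\title{\bf Which Optimization Problems on Flag Varieties\\ Are Eigenvalue Problems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A linear function on a Grassmannian of projection matrices is optimized by diagonalizing one matrix. We prove that no other projection flag variety allows such a shortcut: the Galois group of the critical points is always the full symmetric group. This applies to the minimization of heterogeneous quadratics over $n\times k$ orthonormal frames. For diagonal data, we show that this problem keeps its algebraic degree while its Galois group collapses. It is then solvable by radicals exactly when $k\le 2$ or $n\le 4$.
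\end{abstract}

\section{Introduction}

Fix integers $1\le k_1<\cdots<k_r<n$. Replacing each subspace of a flag by its orthogonal projection matrix gives the projection flag variety
$${\rm pFl}({\bf k};n)=\{(P_1,\ldots,P_r)\in{\rm Sym}(\CC^n)^r : P_iP_j=P_j \text{ for } j\le i,\ \tr(P_i)=k_i\}.$$
Given symmetric matrices $A_1,\ldots,A_r$, consider the problem
\begin{align}\label{eq:LO}
\min_{P\in{\rm pFl}({\bf k};n)}\ \sum_{i=1}^r\tr(A_iP_i).
\end{align}
For generic data, its number $N$ of complex critical points is the linear optimization (LO) degree of the variety \cite{MRWW}.

Friedman and Ho\c{s}ten \cite{FH} study two instances of \eqref{eq:LO}. The first, with $r=1$, is the multi-eigenvector problem on the Grassmannian, where $N=\binom{n}{k_1}$. The second, with ${\bf k}=(1,\ldots,k)$, is the heterogeneous quadratics minimization problem. On the Stiefel variety $\cV_{k,n}$ of frames $Z=[Z_1\cdots Z_k]$, and after a linear change of the data, it reads
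\begin{align}\label{eq:het}
\min_{Z^TZ=\Id_k}\ \sum_{i=1}^k Z_i^TA_iZ_i .
\end{align}
It has $2^kN(k,n)$ critical points, where $N(k,n)$ is the LO degree of ${\rm pFl}(1,\ldots,k;n)$ and $N(n,n)=N(n-1,n)$. The computations in \cite[Table 1]{FH} give $N(n,n)=10,120,3576$ for $n=3,4,5$.

A large degree need not signal a hard problem. All $\binom{n}{k_1}$ critical points on the Grassmannian come from the roots of one polynomial of degree $n$. The same is true for every flag variety in its isospectral model \cite{FH,LLY}. We ask whether \eqref{eq:LO} can also be reduced to small eigenvalue problems when $r\ge2$. We allow any number of them, and each matrix may depend on the results of earlier steps.

This is a question about the \emph{Galois group} of the problem, that is, of the field generated by the coordinates of all critical points over the field of complex rational functions in the data. Following Duff \cite{Duff}, the \emph{Galois width} is the least $w$ such that these coordinates lie in a tower of extensions of degree at most $w$. A problem that reduces to diagonalizing matrices of size at most $w$, with $w\ge2$, has width at most $w$.

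\begin{theorem}\label{thm:main}
Let $r\ge2$, and let $N$ be the LO degree of ${\rm pFl}({\bf k};n)$. Then $N\ge n(n-1)$, and the Galois group of \eqref{eq:LO} is the symmetric group $\mathfrak S_N$. In particular, the Galois width is $N$.
\end{theorem}

Thus the Grassmannians are the only projection flag varieties on which linear optimization reduces to $n\times n$ eigenvalue problems. For almost all rational data, the obstruction already applies to the optimal value (Corollary~\ref{cor:rational}).

Friedman and Ho\c{s}ten noticed experimentally that the degree of \eqref{eq:het} is unchanged when the $A_i$ are diagonal. They solved the diagonal case $(k,n)=(2,3)$ with square roots \cite[Proposition 4.2]{FH}. We prove their observation and determine how far formulas in radicals extend.

\begin{theorem}\label{thm:diag}
For generic diagonal matrices $A_1,\ldots,A_k$, the following hold.
\begin{enumerate}
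\item[(a)] Problem \eqref{eq:het} has exactly $2^kN(k,n)$ critical points.
\item[(b)] They can all be expressed by radicals if and only if $k\le2$ or $n\le4$.
\item[(c)] For fixed $k$, the Galois width is bounded independently of $n$. It is at most $2$ for $k=2$, and it equals $12$ for $k=3$ and $n\ge5$.
\end{enumerate}
\end{theorem}

For example, when $(k,n)=(3,7)$, symmetric and diagonal data both give $64624$ critical points, but the widths are $8078$ and $12$.

The use of Galois groups to rule out formulas in geometric optimization goes back to Bajaj \cite{Baj}, and Duff \cite[Section 4.1]{Duff} studies the width of several structured nearest point problems. To our knowledge, the group of \eqref{eq:LO} had not been determined in any case with $r\ge2$. We follow the strategy of Harris \cite{Har}, which is to prove double transitivity and find a transposition. Both steps fail for most Grassmannians, so the proof must use the geometry specific to flags.

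In Section~\ref{sec:crit}, we compute the Hessian and give a criterion that prevents critical points from escaping to infinity. In Section~\ref{sec:tangent}, we bound how often two tangent spaces of a flag variety meet. This yields Theorem~\ref{thm:main} in Section~\ref{sec:galois}, without any knowledge of the value of $N$. In Section~\ref{sec:diag}, we decompose the critical points for diagonal data into blocks and prove Theorem~\ref{thm:diag}. The number $12$ appears there as the class of a plane quartic. The decomposition also confirms \cite[Conjecture 4.1]{FH} (Corollary~\ref{cor:count}).

\section{Critical Points in Projection Coordinates}\label{sec:crit}

Put $P_0=0$, $\Pi_i=P_i-P_{i-1}$ for $1\le i\le r$, and $\Pi_0=\Id_n-P_r$. This affine change of coordinates identifies ${\rm pFl}({\bf k};n)$ with
$$X=\{(\Pi_0,\ldots,\Pi_r)\in V:\ \Pi_i\Pi_j=\delta_{ij}\Pi_i,\ \tr(\Pi_i)=m_i\},\qquad V={\rm Sym}(\CC^n)^{r+1},$$
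where the $m_i$ are positive with sum $n$. We write $W_i$ for the image of $\Pi_i$. The variety $X$ is smooth and irreducible, and it is a single orbit of $\SO(n)$; see \cite[Section 2]{FH}. Set $d=\dim X$ and $\nu=\dim V$.

We give $V$ the bilinear form $\langle A,x\rangle=\sum_i\tr(A_i\Pi_i)$ and take $\langle A,\cdot\rangle$ as the objective function. The extra matrix $A_0$ is harmless, because subtracting it from every $A_i$ changes the objective by a constant. The conormal bundle
$$\cN=\{(x,A)\in X\times V: A\perp T_x\},\qquad T_x=T_xX,$$
is smooth and irreducible of dimension $\nu$. The projection $\gamma\colon\cN\to V$ has degree $N$, and its monodromy group is our Galois group \cite[Section I]{Har}.

Fix $x=(\Pi_0,\ldots,\Pi_r)$. Let $\ft$ be the space of skew-symmetric matrices $\Omega$ with $\Pi_i\Omega\Pi_i=0$ for all $i$. We identify $\ft$ with $T_x$ by $\Omega\mapsto([\Omega,\Pi_i])_i$.

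\begin{lemma}\label{lem:hess}
The point $x$ is critical for $A$ if and only if $S=\sum_iA_i\Pi_i$ is symmetric. The Hessian at $x$ is then
$$H_A(\Omega,\Theta)=-\sum_i\tr\big((A_i-S)(\Omega\Pi_i\Theta+\Theta\Pi_i\Omega)\big).$$
Moreover, $H_A(\Omega,\Theta)=0$ for all $A\perp T_x$ if and only if $\Theta$ lies in
\begin{align}\label{eq:K}
K(\Omega)=\{\Theta\in\ft:\ \Omega\Pi_j\Theta+\Theta\Pi_j\Omega=0\text{ for all }j\}.
\end{align}
\end{lemma}
\begin{proof}
The derivative of the objective along $\Omega$ is $\tr(\Omega(S^T-S))$, and $S^T-S\in\ft$. This gives the first claim. At a critical point, $B_i=A_i-S$ is symmetric and $B_i\Pi_i=0$. The objective at $e^{t\Omega}xe^{-t\Omega}$ is therefore $\tr(S)-t^2\sum_i\tr(B_i\Omega\Pi_i\Omega)+O(t^3)$. Finally, every tuple of symmetric matrices with $B_i\Pi_i=0$ occurs, and $\Omega\Pi_i\Theta+\Theta\Pi_i\Omega$ is itself symmetric and annihilated by $\Pi_i$.
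\end{proof}

We record three consequences. First, the tangent space of $\cN$ is given by $H_A(\dot x,\cdot)+\langle\dot A,\cdot\rangle=0$ on $T_x$. So the Jacobian determinant of $\gamma$ is $\det H_A$ up to a unit, and
\begin{align}\label{eq:dgamma}
{\rm im}(d\gamma)=(\ker H_A)^\perp .
\end{align}
Second, $\langle x,x\rangle=n$ on $X$. Differentiating twice shows that $x\perp T_x$ and
\begin{align}\label{eq:sphere}
H_x(v,v)=-\langle v,v\rangle\qquad\text{for } v\in T_x.
\end{align}
Third, take $A_i=c_i\,{\rm diag}(\theta_1,\ldots,\theta_n)$ with distinct $c_i$ and distinct $\theta_a$. Every coordinate flag is critical, and its Hessian is diagonal with nonzero entries $2(c_i-c_j)(\theta_b-\theta_a)$. Hence $N\ge n!/(m_0!\cdots m_r!)$, which is at least $n(n-1)$ when $r\ge2$.

The map $\gamma$ is not proper, so critical points can be lost for special data. Let $X_\infty\subset V$ be the cone over the points at infinity of the projective closure $\overline X$. The next lemma is a form of Lagrangian specialization; compare \cite{LT}.

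\begin{lemma}\label{lem:escape}
Let $D\subset V$ be an irreducible subvariety. Suppose that, for general $A\in D$, no nonzero vector of $X_\infty$ is orthogonal to $T_AD$. Then $\gamma$ is finite over a neighborhood of a general point of $D$. The fiber there has $N$ points, counted with multiplicity.
\end{lemma}
\begin{proof}
Let $\overline\cN$ be the closure of $\cN$ in $\overline X\times V$. The image of $\overline\cN\setminus\cN$ in $V$ is closed. Over its complement, $\gamma$ is proper and affine, hence finite. It is also flat there, since source and target are smooth. It remains to show that this image does not contain $D$.

Suppose it does. Blow up an irreducible subvariety of $\overline\cN\setminus\cN$ with image $D$, and normalize. We obtain a prime divisor at infinity that maps onto $D$. Near a general point of it, choose analytic coordinates $(t,u_1,\ldots,u_{\nu-1})$ in which it is $\{t=0\}$. Then $A(t,u)$ is holomorphic and $x=t^{-a}w(t,u)$, where $a\ge1$, $w$ is holomorphic, and $0\ne w(0,u)\in X_\infty$. The form $\langle A,dx\rangle$ vanishes on $\cN$. Its exterior derivative gives
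$$\langle\partial_{u_l}A,\partial_tx\rangle=\langle\partial_tA,\partial_{u_l}x\rangle .$$
The coefficient of $t^{-a-1}$ shows that $\langle\partial_{u_l}A(0,u),w(0,u)\rangle=0$ for all $l$. For general $u$, the vectors $\partial_{u_l}A(0,u)$ span the tangent space of $D$. This contradicts the hypothesis.
\end{proof}

\section{Intersections of Tangent Spaces}\label{sec:tangent}

By a \emph{family} over an irreducible variety $B$ we mean the kernels $K_b$, for $b\in B$, of a map of vector bundles. For an irreducible closed subvariety $Y\subset B$, let $\kappa(Y)$ be the dimension of $K_b$ at a general point of $Y$.

\begin{definition}
A family is \emph{moderate} if $\kappa(Y)\le\codim Y$ for all $Y$. In that case, we call $Y$ \emph{tight} if equality holds.
\end{definition}

Over a dense open subset of $Y$, the total space $\{(b,v):v\in K_b\}$ is a vector bundle of dimension $\dim Y+\kappa(Y)$. So a family is moderate exactly when its total space has dimension $\dim B$. The tight subvarieties then correspond bijectively to the components of that dimension. In particular, a connected group acting on the family preserves each of them.

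We study two families: $T_x\cap T_y$ over $X\times X$, and $K(\Omega)$ over $\ft$. The first is moderate exactly when the map $TX\to V$ is semismall. They control the varieties
\begin{align*}
\cP&=\{(x,y,A): A\perp T_x+T_y\},\\
\cQ&=\{(x,v,A): A\perp T_x,\ v\in\ker H_A\}.
\end{align*}
The fiber of $\cP$ over $(x,y)$ is a linear space of dimension $\nu-2d+\dim(T_x\cap T_y)$. By Lemma~\ref{lem:hess}, the fiber of $\cQ$ over $(x,\Omega)$ is a linear space of dimension $\nu-2d+\dim K(\Omega)$. Write $\cQ_x$ for the fiber of $\cQ$ over $x$. Over a dense open subset of $Y\subset X\times X$, respectively $Y\subset\ft$, the varieties $\cP$ and $\cQ_x$ are thus vector bundles of total dimension
\begin{align}\label{eq:dims}
\nu-\codim Y+\kappa(Y),\qquad\text{respectively}\qquad \nu-d-\codim Y+\kappa(Y).
\end{align}
Hence the two families are moderate if and only if $\dim\cP\le\nu$ and $\dim\cQ\le\nu$.

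\subsection{The Grassmannian}

The critical points on a Grassmannian are described in terms of Jordan form in \cite[Section 3]{FHR}. We need a dimension count along the same lines.

\begin{lemma}\label{lem:grass}
If $r=1$, then both families are moderate.
\end{lemma}
\begin{proof}
A point $x$ is critical exactly when $C=A_1-A_0$ commutes with $\Pi_1$. The kernel of the Hessian then consists of the tangent vectors commuting with $C$. It is isomorphic to the space of linear maps $W_1\to W_0$ that commute with $C$.

Let $a_{\theta,t}$ be the number of Jordan blocks of $C$ with eigenvalue $\theta$ and size at least $t$. All sums below run over the pairs with $a_{\theta,t}\ge1$. Write $a_{\theta,t}=b_{\theta,t}+b'_{\theta,t}$ according to $\CC^n=W_0\oplus W_1$. Then
$$\dim\ker H_A=\sum b_{\theta,t}b'_{\theta,t}\le h:=\sum\lfloor a_{\theta,t}^2/4\rfloor .$$
So the critical locus has dimension at most $h$, and the fibers of $\cP$ and $\cQ$ over $A$ have dimension at most $2h$.

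The map $[C,\cdot]$ has rank $n^2-\sum a_{\theta,t}^2$ and exchanges symmetric and skew-symmetric matrices. Its two restrictions are adjoint up to sign, so the ${\rm O}(n)$-orbit of $C$ has half this dimension. Similar symmetric matrices are orthogonally similar \cite[Theorem XI.4]{Gan}. Now let the $s$ distinct eigenvalues of $C$ vary. The symmetric matrices with the same Jordan structure as $C$ have codimension at least
$$\binom{n+1}{2}-s-\frac12\Big(n^2-\sum a_{\theta,t}^2\Big)\ \ge\ \sum\Big(\binom{a_{\theta,t}+1}{2}-1\Big)\ \ge\ 2h .$$
There are finitely many Jordan structures, so $\dim\cP\le\nu$ and $\dim\cQ\le\nu$.
\end{proof}

\subsection{Flag varieties}

We pass to flags by fibering them over Grassmannians.

\begin{lemma}\label{lem:fib}
Let $\pi\colon B\to B'$ be a fiber bundle with irreducible fibers. Let $K,K''$ be families over $B$ and $K'$ a family over $B'$, with
\begin{align}\label{eq:fib}
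\dim K_b\le\dim K'_{\pi(b)}+\dim K''_b .
\end{align}
If $K'$ is moderate and $K''$ is moderate on each fiber, then $K$ is moderate. Suppose further that $Y$ is tight for $K$, and that $C$ is a component of a general fiber of $Y\to\pi(Y)$. Then $C$ is tight for $K''$ in its fiber of $\pi$, and \eqref{eq:fib} is an equality at a general point of $C$.
\end{lemma}
\begin{proof}
For any $Y$, put $Y'=\overline{\pi(Y)}$. Then $\kappa(Y)\le\kappa'(Y')+\kappa''(C)\le\codim Y'+\codim C=\codim Y$. If $Y$ is tight, all of these are equalities.
\end{proof}

\begin{proposition}\label{prop:pairs}
The family $T_x\cap T_y$ is moderate. If $r\ge2$, its only tight subvarieties are $X\times X$ and the diagonal.
\end{proposition}
\begin{proof}
We induct on $r$, starting from Lemma~\ref{lem:grass}. For an index $i$, let $\pi_i$ be the map $x\mapsto(\Id_n-\Pi_i,\Pi_i)$ to a Grassmannian. A fiber $F$ of $\pi_i$ is a flag variety with one step fewer in the space $E=\ker\Pi_i$. Let $F'$ be another fiber, with space $E'$, and put $e=\dim F=\dim F'$. We apply Lemma~\ref{lem:fib} to $\pi_i\times\pi_i$, with $K''=T_xF\cap T_yF'$ on $F\times F'$. Inequality \eqref{eq:fib} holds because $\pi_i$ is the restriction of an affine-linear map.

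The total space of $K''$ is $TF\times_VTF'$. Let $\mathcal C$ be one of its components and $\Sigma$ the closure of the image of $\mathcal C$ in $V$. Let $\phi$ and $\phi'$ be the dimensions of the fibers of $TF\to V$ and $TF'\to V$ over a general point of $\Sigma$. By induction, $TF\times_VTF$ and $TF'\times_VTF'$ have dimension $2e$. Therefore
$$\dim\mathcal C\le\tfrac12(\dim\Sigma+2\phi)+\tfrac12(\dim\Sigma+2\phi')\le2e .$$
This proves that $K''$, and hence $T_x\cap T_y$, is moderate.

Suppose $\dim\mathcal C=2e$ and $\Sigma\neq\{0\}$. Then $\Sigma$ is dominated by a component of $TF\times_VTF$, so it is stable under $\SO(E)$. It is stable under $\SO(E')$ for the same reason. The images of the matrices $v_j$, for $v\in\Sigma$, span a nonzero subspace of $E\cap E'$ that is stable under both groups. If $\dim E\ge3$, this forces $E=E'$. If $\dim E=2$, a nonzero tangent vector of $F$ has a component of rank two, and again $E=E'$. We conclude that, \emph{when $E\ne E'$, the only tight subvariety of $F\times F'$ is $F\times F'$ itself.}

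Now let $Y\subset X\times X$ be tight. If $Y$ lies in the diagonal, then $\kappa(Y)=d$, so $Y$ is the diagonal. Otherwise, the two points of a general pair in $Y$ differ in at least two components, say $i$ and $j$, since the components sum to $\Id_n$. By Lemma~\ref{lem:fib} and the previous paragraph, $Y$ is a union of fibers of $\pi_i\times\pi_i$, and also of $\pi_j\times\pi_j$.

Fix $x$. The set $\{g\in\SO(n):(x,g\cdot x)\in Y\}$ is nonempty because $Y$ is $\SO(n)$-stable. It is closed under right multiplication by $\SO(W_i^\perp)$ and $\SO(W_j^\perp)$. These groups generate $\SO(n)$: in a basis adapted to $x$, they contain the rotations in every coordinate plane through a basis vector of a third space $W_l$. Hence $Y=X\times X$.
\end{proof}

The infinitesimal version has a similar proof.

\begin{proposition}\label{prop:inf}
The family $K(\Omega)$ is moderate. If $r\ge2$, its only tight subvarieties are $\ft$ and $\{0\}$.
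\end{proposition}
\begin{proof}
We again induct on $r$. Fix $i$ and write $\ft=\ft_i'\oplus\ft_i''$, where $\ft_i'$ consists of the blocks in row or column $i$. The summands are the tangent spaces of the base and the fiber of $\pi_i$. Let $K'$ and $K''$ be their families \eqref{eq:K}, and write $\Omega=\alpha+\beta$ accordingly.

Projection to $\ft_i'$ maps $K(\Omega)$ into $K'(\alpha)$. Indeed, one equation of $K'(\alpha)$ is the equation $j=i$ in \eqref{eq:K}, and the other is the $(i,i)$ block of the sum of the remaining equations. Separating \eqref{eq:K} into blocks shows that the kernel of this projection is
\begin{align}\label{eq:ker}
\{\Theta\in K''(\beta):\ \alpha\Pi_j\Theta=0\text{ for all }j\ne i\}.
\end{align}
So Lemma~\ref{lem:fib} applies, and $K$ is moderate.

Let $Y$ be tight, and suppose that $\alpha$ is not identically zero on $Y$. We claim that $Y+\ft_i''=Y$. Let $C\subset\ft_i''$ be a component of the fiber of $Y$ over a general $\alpha$, and choose $j\ne i$ with $\alpha\Pi_j\ne0$. By Lemma~\ref{lem:fib}, $C$ is tight for $K''$, and \eqref{eq:ker} equals $K''(\beta)$ for general $\beta\in C$. Let $\mathcal C$ be the component of the total space of $K''$ corresponding to $C$. Let $U\subset W_j$ be the span of the images of $\Pi_j\Theta$ for $(\beta,\Theta)\in\mathcal C$. Then $\alpha U=0$, so $U\ne W_j$.

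Assume $C\ne\ft_i''$. If $r\ge3$, then $C=\{0\}$ by induction, and $U=W_j$, a contradiction. If $r=2$, then $U$ is nonzero and stable under $\SO(W_j)$. Hence $m_j=2$ and $U=\CC u$ is a line. Let $l$ be the third index, and view $\ft_i''$ as the space of $2\times m_l$ matrices. Then $\Theta\in K''(\beta)$ means that $\beta\Theta^T$ and $\beta^T\Theta$ are skew-symmetric. This relation is symmetric in $\beta$ and $\Theta$. Exchanging them in $\mathcal C$ produces a nonzero tight subvariety of matrices $uw^T$, which has codimension at least $m_l$. But for $w\ne0$, the space $K''(uw^T)=\{\beta:\beta w=0,\ u^T\beta=0\}$ has dimension $m_l-1$. This contradiction proves the claim.

Finally, let $Y\neq\{0\}$ be tight, and let $(i,j)$ be a block that does not vanish on $Y$. By the claim for $i$ and for $j$, the variety $Y$ is invariant under translation in all other blocks. The claim then applies to a third index and frees the block $(i,j)$ as well. So $Y=\ft$.
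\end{proof}

\section{The Galois Group}\label{sec:galois}

Throughout this section $r\ge2$.

\begin{proposition}\label{prop:two}
The variety $\cP$ has exactly two irreducible components. Both have dimension $\nu$ and dominate $V$. Consequently, the Galois group is doubly transitive.
\end{proposition}
\begin{proof}
Locally, $\cP$ is cut out of $X\times X\times V$ by $2d$ equations, so every component has dimension at least $\nu$. By \eqref{eq:dims}, every component is the closure of the vector bundle over a tight subvariety. Proposition~\ref{prop:pairs} leaves two of them. One is the locus $x=y$, a copy of $\cN$. The other dominates $V$ because $N\ge2$. Its irreducibility says that monodromy is transitive on ordered pairs of distinct critical points.
\end{proof}

Let $R\subset\cN$ be the divisor $\det H_A=0$. It is nonempty, since it contains the zero section. Let $D$ be the closure of $\gamma(R)$.

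\begin{proposition}\label{prop:fold}
The variety $D$ is an irreducible hypersurface. A small loop around a general point of $D$ exchanges two critical points and fixes all the others.
\end{proposition}
\begin{proof}
The variety $\cQ_x$ is cut out of $\ft\times T_x^\perp$ by $d$ equations, so its components have dimension at least $\nu-d$. By \eqref{eq:dims} and Proposition~\ref{prop:inf}, there is only one besides $\{v=0\}$, and it dominates $\ft$. Sweeping it out by $\SO(n)$, we see that $\cQ\setminus\{v=0\}$ is irreducible and dominates $TX$. Its image in $\cN$ is $R$, so $R$ and $D$ are irreducible.

If $\dim D\le\nu-2$, then $R\times_VR\subset\cP$ has dimension at least $\nu$ and does not dominate $V$. This contradicts Proposition~\ref{prop:two}. So $D$ is a hypersurface, and all points of $R$ over a general point of $D$ are general points of $R$.

At such a point $(x,A)$, the image of $d\gamma$ is $T_AD$. By \eqref{eq:dgamma}, $\ker H_A$ is the normal line $\CC v$ of $D$. By the first paragraph, $(x,v)$ is a general point of $TX$. This has two consequences:
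\begin{enumerate}
\item[(i)] $\langle v,v\rangle\ne0$, since this holds for nonzero real tangent vectors.
\item[(ii)] $v\notin T_y$ for all $y\ne x$. Indeed, by Proposition~\ref{prop:pairs}, the triples $(x,y,v)$ with $x\ne y$ and $0\ne v\in T_x\cap T_y$ form a set of dimension less than $2d$.
\end{enumerate}
A second degenerate critical point $y$ of $A$ would have the same kernel $\CC v$. So $x$ is the only one, by (ii). By (i) and \eqref{eq:sphere}, $\det H_{A+sx}$ has a simple zero at $s=0$. Hence $\gamma$ has ramification index two along $R$. Finally, $X$ lies on the quadric $\langle x,x\rangle=n$, so all vectors of $X_\infty$ are isotropic. By (i), Lemma~\ref{lem:escape} applies to $D$. The fiber over $A$ therefore consists of one simple ramification point and $N-2$ unramified points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound $N\ge n(n-1)\ge6$ was shown in Section~\ref{sec:crit}. A doubly transitive group containing a transposition contains all transpositions, so the Galois group is $\mathfrak S_N$. For the normal closure of a tower of extensions of degree less than $N$, every composition factor of the Galois group is a subquotient of $\mathfrak S_{N-1}$. The alternating group $\mathfrak A_N$ is not, so the width is $N$.
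\end{proof}

\begin{corollary}\label{cor:rational}
For a set of integer data of density one, the optimal value of \eqref{eq:LO} over the real flags is an algebraic number of degree $N$ with Galois group $\mathfrak S_N$. It cannot be obtained from the data by arithmetic, radicals, and eigenvalues of matrices of size less than $N$.
\end{corollary}
\begin{proof}
The gradient of a local critical value $A\mapsto\langle A,x(A)\rangle$ is $x(A)$. So the $N$ critical values are distinct for generic $A$. They are the roots of a polynomial over $\mathbb Q(A)$ with Galois group $\mathfrak S_N$. By Hilbert's irreducibility theorem, specialization preserves this group outside a thin set, and thin sets have density zero \cite[Proposition 3.3.5 and Theorem 3.4.4]{Ser}. Radicals contribute only cyclic composition factors, so the last claim follows as above.
\end{proof}

\section{Heterogeneous Quadratics with Diagonal Data}\label{sec:diag}

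Let $A_i={\rm diag}(a_{1i},\ldots,a_{ni})$, so that the objective of \eqref{eq:het} is $\sum a_{li}z_{li}^2$. A frame $Z$ is critical if and only if
\begin{align}\label{eq:lag}
a\circ Z=ZM
\end{align}
for a symmetric $k\times k$ matrix $M$, where $\circ$ is the entrywise product. The multiplier is then $M=Z^T(a\circ Z)$. The real minimum is attained at a frame of coordinate vectors, by the Birkhoff--von Neumann theorem. Our concern is the whole critical set.

\subsection{Supports of critical points}

\begin{proposition}\label{prop:blocks}
For generic $a$, there are $2^kN(k,n)$ critical points, all nondegenerate. The support of each is a union of rectangles $I\times J$, where the row sets $I$ are disjoint, the column sets $J$ partition $[k]$, and
$$|J|\le|I|\le\binom{|J|+1}{2}.$$
A frame with such a support is critical if and only if each block is critical for the corresponding submatrix of $a$.
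\end{proposition}
\begin{proof}
Let $\mathcal C$ be a component of $\{(Z,a):Z\text{ is critical for }a\}$ that dominates the data space. Let $Y\subset\cV_{k,n}$ be the closure of its image, $Z\in Y$ a general point, and $\sigma$ the support of $Z$. In $T=T_Z\cV_{k,n}$, let $T^1$ be the subspace of matrices supported on $\sigma$, and $T^0$ the subspace of matrices vanishing on $\sigma$. The data for which $Z$ is critical form the linear space $(Z\circ T)^\perp$, of codimension $\dim T-\dim T^0$. Since $\dim\mathcal C\ge nk$ and $T_ZY\subset T^1$, we get
$$\dim T-\dim T^0\le\dim Y\le\dim T^1 .$$
Hence $T=T^1\oplus T^0$, and $\mathcal C$ contains all of $\{Z\}\times(Z\circ T)^\perp$.

The coordinate projection onto $\sigma$ is self-adjoint and preserves $T$. So it commutes with the orthogonal projection $U\mapsto\frac12Z(Z^TU+U^TZ)$ onto $T^\perp$. For $i'\ne i$, the image of the matrix unit $E_{li}$ under the latter has $(l',i')$ entry $\frac12z_{l'i}z_{li'}$. Thus, if $\sigma$ contains $(l,i)$, $(l',i)$ and $(l,i')$, it also contains $(l',i')$. This shows that $\sigma$ is a union of rectangles with disjoint rows and columns. For such a support, $Z^T(a\circ Z)$ is block diagonal, and \eqref{eq:lag} splits into the equations of the blocks.

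Consider a block with $p$ columns and $q$ rows, and with multiplier $M$. It is a frame, so $q\ge p$. Let $D_l$ be the $p\times p$ diagonal matrix formed from row $l$ of its data. Row $l$ of the block lies in the kernel of $D_l-M$, so
\begin{align}\label{eq:det}
\det(D_l-M)=0\qquad\text{for each of the $q$ rows.}
\end{align}
For fixed $M$, these are $q$ independent conditions on the data. Since $a$ is generic, $q\le\binom{p+1}{2}$.

We now prove nondegeneracy. For a block without zero entries, \eqref{eq:lag} expresses the data in terms of $(Z,M)$. Its critical equations therefore define a smooth variety, and generic smoothness shows that the Hessian is nondegenerate on $T^1$. Adding $t$ to all entries of $a$ outside $\sigma$ keeps us in $\mathcal C$. It adds to the Hessian $2t$ times the standard form on $T^0$. That form is nondegenerate, since $T^0$ is an orthogonal summand of $T$. So the determinant of the Hessian is a nonzero polynomial in $t$.

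Finally, apply Lemma~\ref{lem:escape} to the subspace of diagonal data, omitting $\Pi_0$ if $k=n$. For $v\in X_\infty$, the symmetric matrices $v_1,\ldots,v_k$ have rank at most one, and all components of $v$ sum to zero. If $v$ is orthogonal to the diagonal data, each $v_i$ has zero diagonal, so $v=0$. Hence there are exactly $N(k,n)$ critical flags.
\end{proof}

Sign changes of rows and columns form a group of order $2^{p+q-1}$. It acts freely on the critical points in $\cV_{p,q}$ without zero entries. Let $c(p,q)$ be the number of orbits. The squared entries are constant on orbits, so they have degree at most $c(p,q)$ over $\CC(a)$.

\subsection{Blocks with at most four rows}

\begin{lemma}\label{lem:small}
We have $c(1,1)=c(2,3)=c(3,3)=1$, $c(2,2)=0$, and $c(3,4)=c(4,4)=4$.
\end{lemma}
\begin{proof}
Clearly $c(1,1)=1$. On ${\rm O}(2)$, the objective is an affine function of $z_{11}^2=\cos^2\theta$, so $c(2,2)=0$. There are $40$ critical points on $\cV_{2,3}$ \cite[Proposition 4.2]{FH}, and hence $80$ on ${\rm O}(3)$. Sorting them by support gives $40=24+16\,c(2,3)$ and $80=48+32\,c(3,3)$.

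We count the critical points on ${\rm O}(4)$ with logarithmic forms, in the manner of \cite{CHKS}. Left and right multiplication by quaternions identify $\SO(4)/\{\pm1\}$ with $(\PP^3\setminus Q)^2$, where $Q$ is a smooth quadric. The objective becomes $f=F/(Q_1Q_2)$. Here $Q_1,Q_2$ are the equations of $Q$ on the two factors, $F=\sum a_{li}b_{li}^2$, and the $b_{li}$ are a basis of the bilinear forms.

The forms $b_{li}^2$ have no common zero. By Bertini's theorem, $\{F=0\}$ is transverse to all strata of the divisor $\partial=\{Q_1Q_2=0\}$. So $df$, viewed as a section of $\Omega^1(\log\partial)\otimes\mathcal O(2,2)$, has no zeros on $\partial$. Let $h,g$ be the hyperplane classes. The total Chern class of $\Omega^1_{\PP^3}(\log Q)$ is $(1-h)^4/(1-2h)=1-2h+2h^2$. The number of zeros is therefore the coefficient of $h^3g^3$ in
$$(4h^3+12h^2g+16hg^2+8g^3)(4g^3+12g^2h+16gh^2+8h^3),$$
which is $480$. This gives $1920$ critical points on ${\rm O}(4)$, and hence $960$ on $\cV_{3,4}$. Sorting by support,
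\begin{align*}
1920&=24\cdot16+16\cdot(2\cdot32)+128\,c(4,4),\\
960&=24\cdot8+12\cdot(2\cdot16)+4\cdot32+64\,c(3,4).\qedhere
\end{align*}
\end{proof}

\subsection{Three columns and the hyperdeterminant}

The principal minors $p_I$ of a symmetric $3\times3$ matrix $M$ define a point of $\PP^7=\PP(\CC^2\otimes\CC^2\otimes\CC^2)$. The closure of these points is the quartic hypersurface $\cH$ given by Cayley's hyperdeterminant \cite{HS}. The minors determine $M_{ii}$, $M_{ij}^2$ and $M_{12}M_{13}M_{23}$. So over the open set $\cH^\circ$ where $p_\emptyset\ne0$ and all $p_ip_j\ne p_\emptyset p_{ij}$, this parametrization is an unramified cover. Its fibers are the orbits of conjugation by diagonal sign matrices.

We use three classical facts \cite[Chapter 14]{GKZ}. The hypersurface $\cH$ is dual to the Segre threefold $\Sigma=(\PP^1)^3$, which has degree six. The singular locus of $\cH$ has dimension four. The complement of $\cH$ is a single orbit of ${\rm SL}(2)^3$.

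\begin{proposition}\label{prop:twelve}
We have $c(3,5)=12$ and $c(3,6)=4$. The Galois group of the diagonal problem on $\cV_{3,5}$ has $\mathfrak A_{12}$ as a composition factor.
\end{proposition}
\begin{proof}
Let $q\in\{5,6\}$. Each equation \eqref{eq:det} is linear in the principal minors, and its coefficients form a general point of $\Sigma$. A general $\PP^{q-1}$ is spanned by its intersection with $\Sigma$. So the equations define a general plane or line $\Lambda\subset\PP^7$, which meets $\cH$ transversally.

At a matrix $M$ over $\Lambda\cap\cH^\circ$, transversality says that the adjugates of the $D_l-M$ are linearly independent. In particular, they have the form $u_lu_l^T$, where $u_l$ spans $\ker(D_l-M)$. The critical frames with multiplier $M$ have rows $\pm\sqrt{t_l}\,u_l^T$, where $\sum_lt_lu_lu_l^T=\Id_3$. This equation has at most one solution. It has one exactly when $\tr(M)$ is critical on $\Lambda\cap\cH^\circ$.

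Such a frame has a single block, since the off-diagonal entries of $M$ are nonzero. No row $l$ vanishes, because otherwise $M$ would be one of finitely many multipliers for the other rows, and the generic matrix $D_l$ would violate \eqref{eq:det}. Conversely, the critical frames without zero entries are parametrized freely by $(Z,M)$, so for generic data their multipliers lie over $\cH^\circ$. Hence $c(3,q)$ is the number of critical points of $\tr(M)$ on $\Lambda\cap\cH^\circ$. For $q=6$ this is $\deg\cH=4$.

Let $q=5$. Then $\Lambda\cap\cH$ is a smooth plane quartic. The function $\tr(M)=(p_1+p_2+p_3)/p_\emptyset$ is the projection from the point $o=\Lambda\cap P$, where $P=\{p_\emptyset=p_1+p_2+p_3=0\}$. The space $P$ is not contained in $\cH$: the hyperdeterminant equals $1$ when $p_1=-p_2=p_{23}=1$ and the other coordinates vanish. We may choose first a general $o\in P$, and then a general plane through $o$. Since $\PP^7\setminus\cH$ is one orbit, $(\Lambda,o)$ is equivalent to a general pointed plane. So exactly $12$ tangent lines of the quartic pass through $o$, each with one point of tangency.

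These points lie on $\cH_o=\{p\in\cH_{\rm reg}:o\in T_p\cH\}$. By biduality, $\cH_o$ is an open subset of a $\PP^3$-bundle over the hyperplane section $\Sigma\cap o^\perp$. That section is smooth because $o\notin\cH$, so it is irreducible, and so is $\cH_o$. The section moves with $o$, so for general $o$ it meets the image of the dominant Gauss map $\cH^\circ\to\Sigma$. Hence $\cH_o$ meets $\cH^\circ$.

Projection from $o$ maps $\cH_o$ densely into an irreducible hypersurface of $\PP^6$. Our $12$ tangent lines are its intersection with the general line $\Lambda/o$. So all $12$ points of tangency lie in $\cH^\circ$, and $c(3,5)=12$. The monodromy group of the line sections of an irreducible hypersurface is the full symmetric group \cite[Section III.1]{ACGH}. Thus the $12$ points have Galois group $\mathfrak S_{12}$ over the function field of the Grassmannian of planes $\Lambda$.

The field $\CC(a)$ lies in the splitting field of the six points $\Sigma\cap\Lambda^\perp$. Over $\CC(a)$, the group of the $12$ points therefore contains a normal subgroup of $\mathfrak S_{12}$ of index at most $6!$, and so contains $\mathfrak A_{12}$. The coordinates of these points are polynomials in $a$ and the entries of critical frames, which proves the last claim.
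\end{proof}

\begin{lemma}\label{lem:mono}
For $2\le k\le n$, the Galois group of the diagonal problem on $\cV_{k-1,n}$ is a subquotient of the one on $\cV_{k,n}$.
\end{lemma}
\begin{proof}
Replace $A_k$ by $tA_k$ for a new variable $t$. This does not change the group. Let $Z'$ be a critical point on $\cV_{k-1,n}$, and let $\Pi=\Id_n-Z'Z'^T$. The compression of a generic diagonal $A_k$ to the image of $\Pi$ has a simple eigenvalue, because this holds for $A_k=E_{ll}$ whenever $\Pi_{ll}\neq0$. A corresponding unit eigenvector $z$ is a nondegenerate critical point of $z^TA_kz$ on the fiber of $\cV_{k,n}\to\cV_{k-1,n}$ over $Z'$.

In local coordinates $(y,s)$ adapted to this fibration, the objective is $f(y)+tg(y,s)$. For $t\ne0$, its critical equations are $f_y+tg_y=0$ and $g_s=0$. Their Jacobian is invertible at $(Z',z)$ when $t=0$. So some critical point is a power series in $t$ with constant term $(Z',z)$. Embed the field of all critical points into Puiseux series in $t$. Its residue field at $t=0$ then contains the coordinates of every $Z'$. The Galois group of the residue field is a quotient of the decomposition group, and the lemma follows.
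\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
Part (a) is in Proposition~\ref{prop:blocks}. By the same proposition, all critical points are obtained by extracting square roots and solving equations of degree at most $c(p,q)$, with $p\le k$ and $q\le\min\{n,\binom{p+1}2\}$. This bounds the width independently of $n$. By Lemma~\ref{lem:small}, square roots suffice when $k\le2$, and equations of degree at most four suffice when $n\le4$. By Proposition~\ref{prop:twelve}, degree $12$ suffices when $k=3$.

Let $n\ge5$. Appending zero rows turns critical points on $\cV_{3,5}$ into critical points on $\cV_{3,n}$. By Proposition~\ref{prop:twelve} and Lemma~\ref{lem:mono}, $\mathfrak A_{12}$ is a subquotient of the Galois group for every $k\ge3$. So the group is not solvable, and the width is at least $12$.
\end{proof}

Summing over the supports in Proposition~\ref{prop:blocks} also gives closed formulas for the first two rows of \cite[Table 1]{FH}. The first of them is \cite[Conjecture 4.1]{FH}.

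\begin{corollary}\label{cor:count}
The LO degrees for two and three columns are
\begin{align*}
N(2,n)&=2\binom n2+4\binom n3=2\sum_{j=1}^{n-1}j^2,\\
N(3,n)&=10\binom n3+80\binom n4+192\binom n5+128\binom n6 .
\end{align*}
\end{corollary}

\end{document}
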